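# The Measurement Cost of Column-wise Proxies in Greedy Sparse Signal Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chae and Hong proposed greedy support recovery by bit-wise maximum a posteriori (B-MAP) detection, with a cheap proxy in place of the posterior. We ask how far this approach can be improved by changing both the proxy and the matrix. We allow any proxy that depends on the candidate column, the measurements and the columns already selected, and any matrix with i.i.d. columns. Let $K/N$ be bounded away from one. We prove that reliably recovering a uniform $K$-sparse support in dimension $N$, while selecting at most $b=o(N)$ wrong columns, requires measurements that carry $(1-o(1))K\ln(N/(b+1))$ nats. For $b=0$ this is $K\ln N$, although the support has entropy only $\ln\binom NK$.

For binary signals in Gaussian noise, with fixed SNR, $K\to\infty$ and $b\le K$, we construct a matrix and an efficient algorithm that succeed above
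$$\max\left\{\frac{2K\ln(N/(b+1))}{\ln(1+\mathsf{SNR})},\ \frac{2K(\sqrt{\ln N}+\sqrt{\ln K})^2}{\mathsf{SNR}}\right\}$$
measurements. This is optimal over the whole class whenever the first term is the larger, as it is for $b=0$ and $\mathsf{SNR}\ge10$. Otherwise it is optimal among matrices whose columns are pairwise nearly orthonormal. The original B-MAP proxy also uses the sum of all columns. For i.i.d. Gaussian matrices and $b=0$, we show that such proxies need order $K\ln N$ measurements even without noise.

## I. Introduction

Consider the recovery of the support of a $K$-sparse vector $\mathbf x\in\{0,1\}^N$ from $M$ measurements
$$\mathbf y=\mathbf A\mathbf x+\mathbf z, \tag{1}$$
where $\mathbf z$ is white Gaussian noise. Comparing the entropy of the support with the channel capacity shows that about $2\ln\binom NK/\ln(1+\mathsf{SNR})$ measurements are necessary (see, e.g., [2]). For $K=o(N)$ and large SNR, exhaustive search achieves almost exact recovery at this counting bound [3].

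Greedy algorithms avoid the search by scoring the columns and selecting the best one. Orthogonal matching pursuit (OMP) succeeds in $K$ iterations from $O(K\ln N)$ Gaussian measurements [4], and about $2K\ln(N-K)$ suffice as the SNR grows [5]. CoSaMP [6] and subspace pursuit [7] select more than $K$ columns and discard some later. Unequal powers also help. Fletcher, Rangan and Goyal [8] showed that a sequential OMP with an exponential power profile succeeds with
$$M\approx\frac{2K(\sqrt{\ln N}+\sqrt{\ln K})^2}{\ln(1+\mathsf{SNR})}. \tag{2}$$
The average-case negative results that we know for greedy methods, such as Su's analysis of the first false selection [9], concern particular algorithms and Gaussian matrices.

Probabilistic scores were studied by Lee [10] and by Chae and Hong [1]. The B-MAP rule of [1] selects the index of largest posterior probability, given that the earlier selections are correct. Since this probability is expensive to compute, [1] replaces it by a proxy. For Gaussian matrices and $K/N\to\delta\in(0,1)$, it states that $O((1+1/\mathsf{SNR})K\ln N)$ measurements suffice, and its derivation gives the constant $8$.

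In this paper we determine how much a better proxy and a better matrix can gain. We study *column-wise* algorithms, in which the score of a column does not depend on the other unselected columns. The scores may be nonlinear and arbitrarily expensive, and the columns may be i.i.d. from any law on $\mathbb R^M$. Let $b$ be the permitted number of wrong selections. Under the size assumptions (3) below, our results are as follows.

- **A lower bound for every channel.** The measurements must carry $(1-o(1))K\ln(N/(b+1))$ nats (Theorem 1). To first order, an algorithm that makes no wrong selection pays for an *ordered* list of $K$ indices. When $K=N^\theta$ with $0<\theta<1$, it cannot reach the counting bound unless $K^{1-o(1)}$ wrong selections are allowed.
- **A matching construction.** At fixed SNR, a spatially coupled matrix and a B-MAP-type proxy attain the threshold in the abstract (Theorem 2). For $b=0$ and $\mathsf{SNR}\ge10$, the optimum over all column laws and all column-wise algorithms is $(2+o(1))K\ln N/\ln(1+\mathsf{SNR})$. In the regime of [1], this is four times smaller than (2). It still exceeds what exact B-MAP detection needs by the factor $\mathsf{SNR}/(4\ln(1+\mathsf{SNR}))$, which is unbounded.
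- **The proxy of [1] itself.** That proxy is column-wise except for its use of $\mathbf A\mathbf 1$. For i.i.d. Gaussian matrices and $K$ selections, no proxy with this extra input improves the order of the scaling law in [1] (Theorem 3 with Theorem 2(b)).

Our lower bound tracks the probability mass of the region that an algorithm has searched. The distribution of this mass is a version of the statistically equivalent blocks of Tukey [11] and Fraser [12]. We combine it with the change of measure used in channel coding converses [13]. The construction uses known ingredients: successive threshold decoding [14], spatial coupling with variance weighting [15]–[17], and a clean-up resembling iterative hard thresholding [18]. Its role is to show that the lower bound has the right constant.

Section II defines the model. Section III proves the general lower bound, and Section IV derives the threshold in Gaussian noise. Section V gives extensions, Section VI compares the constants, and Section VII concludes.

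## II. Preliminaries

### A. Notations

We write $[N]=\{1,\dots,N\}$. The columns of $\mathbf A$ are $\mathbf a_j$, and $\mathbf A_J$ is the submatrix indexed by $J$. The all-ones vector is $\mathbf 1$, and $\mathbb I\{\cdot\}$ is an indicator. "With high probability" (w.h.p.) means with probability tending to one, and $o_P$ refers to convergence in probability.

### B. Problem Formulation

The support $S$ is a uniformly random $K$-subset of $[N]$. Independently of $S$, the columns are i.i.d. with a law $\mu$ on $\mathbb R^M$, called the *ensemble*. Entries within a column may be dependent and need not be identically distributed. We call a column *true* if its index is in $S$, and *false* otherwise.

In the *Gaussian noise model*, (1) holds with $\mathbf x$ the indicator vector of $S$, independent noise $\mathbf z\sim\mathcal N(0,\sigma^2\mathbf I)$, and $\mathbb E\|\mathbf a_j\|^2\le1$. As in [1], $\mathsf{SNR}=K/(M\sigma^2)$.

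All asymptotic statements assume
$$K\to\infty,\qquad \limsup K/N<1,\qquad 0\le b\le K,\qquad \Lambda:=\ln\frac N{b+1}\to\infty. \tag{3}$$
The ensemble and the algorithm may depend on $N$.

### C. The Greedy Framework

**Definition 1.** A *column-wise algorithm* knows $\mu$ and all model parameters, and runs for a fixed finite number of steps. At step $s$ it chooses a proxy $f_s:\mathbb R^M\to[-\infty,\infty)$. The choice depends measurably on $\mathbf y$, on private randomness, and on the outcomes of earlier steps.

The unselected column with the largest $f_s(\mathbf a_j)$ is then *selected* and revealed to the algorithm. If no unselected column has a finite score, the outcome is "none". Ties are broken by independent uniform priorities $\omega_j\in[0,1]$, drawn once. The output is a subset of the selected indices.

We let $P_b$ be the probability that the output is $S$ and at most $K+b$ columns were selected.

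OMP, orthogonal least squares and the MAP-OMP of [10] are column-wise. So is the operation of selecting all columns whose score exceeds a threshold: assign $-\infty$ to the other scores and repeat until the outcome is "none".

For binary signals and uniform priors, the proxy of [1] at iteration $k$ is proportional to
$$\Big((1-\lambda_k)\mathbf r-\lambda_k(1-\lambda_{k+1})(\mathbf A\mathbf 1-\mathbf y+\mathbf r)\Big)^{\mathsf T}\mathbf a_j-\tfrac12(1-3\lambda_k+2\lambda_k\lambda_{k+1})\|\mathbf a_j\|^2 . \tag{4}$$
Here $\lambda_k=(K-k)/(N-k)$, and $\mathbf r$ is $\mathbf y$ minus the selected columns. This proxy is column-wise if $\mathbf A\mathbf 1$ is replaced by its expectation. The unmodified proxy is treated in Section V-A.

Some restriction on knowledge of the matrix is unavoidable. For a fixed known matrix, $f_s$ could be the exact posterior. Similarly, $\mathbf A\mathbf 1$ cannot be granted for every ensemble, since it reveals all the columns when $\mu$ is supported on finitely many rationally independent vectors.

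## III. A Lower Bound for Every Proxy

Our first result does not depend on the form of the measurements.

**Theorem 1.** Let the columns be i.i.d. from any ensemble. Let $\mathbf y$ be generated from $\mathbf A_S$ by any channel, and put $I=I(\mathbf A_S;\mathbf y)$. Let $t>1$ satisfy $u:=t(b+1)/(N-K)<1$. Then every column-wise algorithm has
$$P_b\le\frac t{(t-1)^2}+\frac{I+\ln2}{K\ln(1/u)}. \tag{5}$$
In particular, under (3), $P_b\to1$ implies $I\ge(1-o(1))K\Lambda$.

The proof is in Section III-B. Its idea is that an algorithm which meets few false columns can have searched a region of mass only about $(b+1)/N$. That region must contain all $K$ true columns.

### A. The Searched Region

Condition on $S$. Regard column $j$ as a point $\xi_j=(\mathbf a_j,\omega_j)$ with law $\nu=\mu\times\mathrm{Unif}[0,1]$. At step $s$, order the points $(\mathbf a,\omega)$ lexicographically by $(f_s(\mathbf a),\omega)$, and denote this order by $\succ_s$.

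If $j$ is selected at step $s$, put $D_s=\{\xi:\xi\succeq_s\xi_j\}$. If the outcome is "none", put $D_s=\{(\mathbf a,\omega):f_s(\mathbf a)>-\infty\}$. The *searched region* and its mass are
$$E_s=D_1\cup\dots\cup D_s,\qquad U_s=\nu(E_s),$$
with $E_0=\emptyset$. Let $U$ be the final mass. Almost surely, $\xi_j\in E_s$ if and only if $j$ has been selected by step $s$.

**Lemma 1.** Let $J$ be a fixed set of $n$ indices. Suppose that $(\xi_j)_{j\in J}$ are i.i.d. with law $\nu$, and are independent of all other inputs of the algorithm, including $\mathbf y$ and the other columns. Then, for $0<u<1$,
$$\mathbb P(\text{all of }J\text{ is selected},\ U\le u)\le u^n, \tag{6}$$
$$\mathbb P(\text{at most }b\text{ indices of }J\text{ are selected},\ U>u)\le\mathbb P(\mathrm{Bin}(n,u)\le b). \tag{7}$$

*Proof.* Let $\mathcal F_s$ be generated by the other inputs and the first $s$ outcomes, including the priorities of the selected points. Given $\mathcal F_s$, the unselected points of $J$ are i.i.d. with law $\nu(\cdot\mid E_s^c)$. This follows by induction: once the outcome of step $s$ is specified, its only constraint on each remaining point is that the point lie outside $D_s$.

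For $\xi\notin E_{s-1}$, define
$$G_s(\xi)=U_{s-1}+\nu\{\xi'\notin E_{s-1}:\xi'\succ_s\xi\}.$$
Ties have measure zero. By the probability integral transform, $G_s$ is uniform on $(U_{s-1},1)$ under $\nu(\cdot\mid E_{s-1}^c)$. Up to a null set, $E_s\setminus E_{s-1}=\{G_s\le U_s\}$. A point selected at step $s$ has $G_s=U_s$.

Let $c_s$ count the indices of $J$ selected at steps $s'\le s$ with $U_{s'}\le u$. Fix an integer $d$ and define, for $v\le u$,
$$\psi(v,c)=\mathbb P\Big(c+\mathrm{Bin}\Big(n-c,\frac{u-v}{1-v}\Big)\ge d\Big),\qquad Z_s=\psi(\min\{U_s,u\},c_s).$$
We claim that $Z_s$ is a martingale. If $U_{s-1}>u$, then $Z_s=Z_{s-1}$. Otherwise, put
$$X=c_{s-1}+\#\{j\in J\text{ unselected before step }s:\ G_s(\xi_j)\le u\}.$$
Then $\mathbb P(X\ge d\mid\mathcal F_{s-1})=Z_{s-1}$.

If $U_s>u$, then $X=c_s$. If $U_s\le u$, then given $\mathcal F_s$, the $n-c_s$ remaining values of $G_s$ are i.i.d. uniform on $(U_s,1)$. In both cases $\mathbb P(X\ge d\mid\mathcal F_s)=Z_s$. The tower property proves the claim.

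The final value $Z\in[0,1]$ therefore has mean $\mathbb P(\mathrm{Bin}(n,u)\ge d)$. For $d=n$, we have $Z=1$ on the event in (6). For $d=b+1$, we have $Z=0$ on the event in (7). Both inequalities follow. ∎

### B. Proof of Theorem 1

The false columns are independent of $\mathbf y$ and the true columns, so (7) applies with $J=S^c$. The binomial variable has mean $t(b+1)$ and variance at most $t(b+1)$. Chebyshev's inequality gives
$$P_b\le\frac t{(t-1)^2}+\mathbb P(B),\qquad B=\{\text{all of }S\text{ is selected},\ U\le u\}. \tag{8}$$

Let $\mathbb Q$ be the law under which $\mathbf y$ keeps its marginal distribution but is independent of the columns. Then $D_{\rm KL}(\mathbb P\|\mathbb Q)=I$. Applying (6) under $\mathbb Q$ with $J=S$ gives $\mathbb Q(B)\le u^K$. By data processing for the indicator of $B$,
$$I\ge\mathbb P(B)\,K\ln(1/u)-\ln2.$$
This proves (5). Under (3), the choice $t=\Lambda$ gives $\ln(1/u)=\Lambda-\ln\Lambda-O(1)$, which proves the last assertion. ∎

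## IV. Asymptotic Analysis for Exact Support Recovery

We now turn to the Gaussian noise model. Define
$$M_1=\frac{2K\Lambda}{\ln(1+\mathsf{SNR})},\qquad M_2=\frac{2K(\sqrt{\ln N}+\sqrt{\ln K})^2}{\mathsf{SNR}},\qquad M^\star=\max\{M_1,M_2\}.$$
Call a sequence of ensembles *incoherent* if $\max_{i,j}|\mathbf a_i^{\mathsf T}\mathbf a_j-\mathbb I\{i=j\}|\to0$ in probability.

**Theorem 2.** Assume (3) and the Gaussian noise model. Fix $\mathsf{SNR}\in(0,\infty)$ and $\varepsilon\in(0,1)$.

(a) If $M\le(1-\varepsilon)M_1$, then $P_b\to0$ for every ensemble and every column-wise algorithm.

(b) If $M\le(1-\varepsilon)M_2$ and the ensemble is incoherent, then every decoder recovers $S$ with probability tending to zero.

(c) For $M=\lceil(1+\varepsilon)M^\star\rceil$, there are an incoherent ensemble and a column-wise algorithm with $P_b\to1$. The algorithm uses $O(MN\ln K)$ arithmetic operations.

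Thus $M^\star$ is the sharp threshold over all ensembles when $M_1\ge M_2$, and over incoherent ensembles in every case. For $b=0$, we have $M_1\ge M_2$ whenever $\mathsf{SNR}\ge4\ln(1+\mathsf{SNR})$, and hence whenever $\mathsf{SNR}\ge10$. Part (b) is the familiar obstruction from the Gaussian sequence model [19], included for completeness.

### A. Proof of Theorem 2(a)

Use (8) with $t=\Lambda$, so that $\ln(1/u)=(1-o(1))\Lambda$. It suffices to prove that $\mathbb P(B)\to0$. Since only a second moment is assumed, we first truncate.

Call a column *light* if $\|\mathbf a\|^2\le\sqrt K$. Let $\bar{\mathbf a}$ and $\boldsymbol\Sigma$ be the mean and covariance of a column conditioned to be light. Then
$$\operatorname{tr}\boldsymbol\Sigma\le1,\qquad \mathbb E\big[\|\mathbf a-\bar{\mathbf a}\|^4\mid\text{light}\big]\le16\sqrt K.$$
Let $J^*$ index the light true columns. By Markov's inequality, $|J^*|\ge K-K^{3/4}$ w.h.p.

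For a fixed $J\subseteq S$, put $\mathbf C=\sigma^2\mathbf I+|J|\boldsymbol\Sigma$. Under a law $\mathbb Q_J$, let the columns be i.i.d. with law $\mu$, and let $\mathbf y$ be $\sum_{i\in S\setminus J}\mathbf a_i$ plus an independent $\mathcal N(|J|\bar{\mathbf a},\mathbf C)$ vector. By (6), $\mathbb Q_J(B)\le u^{|J|}$. The log-likelihood ratio $\iota_J=\ln(d\mathbb P/d\mathbb Q_J)$ is
$$\iota_J=\frac12\ln\det\frac{\mathbf C}{\sigma^2}+\frac12\Big\|\mathbf C^{-1/2}\Big(\mathbf z+\sum_{i\in J}(\mathbf a_i-\bar{\mathbf a})\Big)\Big\|^2-\frac{\|\mathbf z\|^2}{2\sigma^2}.$$

Work under $\mathbb P$, conditioned on $J^*=J$. The means of the last two terms cancel. By concavity of the logarithm, the first term is at most
$$\tfrac M2\ln(1+\mathsf{SNR})\le(1-\varepsilon)K\Lambda.$$

For independent centered vectors $\mathbf v_i$ with covariances $\mathbf C_i$,
$$\operatorname{Var}\Big\|\sum_i\mathbf v_i\Big\|^2=\sum_i\operatorname{Var}\|\mathbf v_i\|^2+4\sum_{i<j}\operatorname{tr}(\mathbf C_i\mathbf C_j).$$
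In the middle term of $\iota_J$, the covariances sum to $\mathbf I$ and the noise summand is Gaussian. The squared norm therefore has variance at most $2M+16K^{3/2}/\sigma^4$. Since $M=O(K\Lambda)$ and $\sigma^{-2}=O(\Lambda)$, the conditional variance of $\iota_J$ is $o(K^2\Lambda^2)$, uniformly in $J$.

It follows that $\iota_{J^*}\le(1-\varepsilon/2)K\Lambda$ w.h.p. Changing measure for each $J$ with $|J|\ge K-K^{3/4}$ and summing, we obtain
$$\mathbb P(B)\le o(1)+2^K e^{(1-\varepsilon/2)K\Lambda}\,u^{K-K^{3/4}}\to0. \qquad ∎$$

### B. Proof of Theorem 2(b)

Condition on $S$ and on a matrix whose Gram entries are uniformly within $o(1)$ of those of the identity. The Sudakov–Fernique comparison with independent Gaussians and Gaussian concentration [20] give
$$\max_{j\notin S}\mathbf a_j^{\mathsf T}\mathbf z-\min_{i\in S}\mathbf a_i^{\mathsf T}\mathbf z\ge(1-o_P(1))\,\sigma\big(\sqrt{2\ln N}+\sqrt{2\ln K}\big)\ge\frac{1-o_P(1)}{\sqrt{1-\varepsilon}}.$$
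Also, $\frac12\|\mathbf a_j-\mathbf a_i\|^2=1+o(1)$ for all $i\ne j$. Hence, w.h.p., some $i\in S$ and $j\notin S$ satisfy $\|\mathbf z+\mathbf a_i-\mathbf a_j\|<\|\mathbf z\|$. Exchanging them strictly increases the likelihood. The maximum likelihood decoder therefore fails w.h.p., and it is optimal under the uniform prior. ∎

### C. Proof of Theorem 2(c)

**The ensemble.** Choose $\eta\in(0,1)$ with $(1-\eta)^3(1+\varepsilon)\ge(1+\eta)^2$. Let $W$ and $L$ be integer constants, fixed below. Divide the rows into $L+W-1$ blocks of $m=\lfloor M/(L+W-1)\rfloor$ rows, and set any remaining rows to zero. Write $\mathbf v^{[c]}$ for block $c$ of a vector $\mathbf v$.

Each column independently chooses a uniform *type* $\ell\in[L]$. Its entries are i.i.d. $\mathcal N(0,1/(Wm))$ in blocks $\ell,\dots,\ell+W-1$, and zero elsewhere. The columns are then i.i.d. with mean squared norm one, and the type can be read from the column.

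Put
$$V_d=\sigma^2+\frac{dK}{LWm}\quad(d\in[W]),\qquad \rho=\frac1W\sum_{d=1}^W\frac1{V_d}.$$
As $N\to\infty$,
$$\sigma^2\rho\to\frac1W\sum_{d=1}^W\Big(1+\mathsf{SNR}\,\frac{L+W-1}L\,\frac dW\Big)^{-1}.$$
When $W$ and $L/W$ are large, this approaches $\int_0^1(1+\mathsf{SNR}\,v)^{-1}dv=\ln(1+\mathsf{SNR})/\mathsf{SNR}$. We fix $W$ and $L$ so that, for large $N$,
$$\rho\ge(1-\eta)\frac MK\ln(1+\mathsf{SNR})\ge2(1-\eta)(1+\varepsilon)\Lambda. \tag{9}$$
Since $M^\star=\Theta(K\ln N)$, we have $m=\Theta(K\ln N)$. Both $\rho$ and $\sigma^{-2}$ are $\Theta(\ln N)$.

Finally, define
$$p=\sigma\sqrt{2\ln N},\qquad q=\sigma\sqrt{2\ln K},\qquad g=\tfrac14\big(1-(1+\varepsilon)^{-1/2}\big).$$
The inequality $M\ge(1+\varepsilon)M_2$ gives $p+q\le1-4g$.

> **Algorithm 1: Coupled B-MAP**
>
> *Initialization:* $\hat{\mathbf x}=0$.
>
> *Phase 1:* For $\ell=1,\dots,L$:
> - Compute $\mathbf r=\mathbf y-\mathbf A\hat{\mathbf x}$.
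> - Set $\mathbf w^{[\ell+d-1]}=\mathbf r^{[\ell+d-1]}/V_d$ for $d\in[W]$, and $\mathbf w=0$ elsewhere.
> - Select every column of type $\ell$ with $\mathbf a_j^{\mathsf T}\mathbf w>(1-\eta)\rho$, and set its $\hat x_j$ to one.
>
> *Phase 2:* Repeat $\lceil\log_2K\rceil$ times:
> - Compute $\mathbf r=\mathbf y-\mathbf A\hat{\mathbf x}$.
> - For all $j$, replace $\hat x_j$ by $\mathbb I\{\hat x_j+\mathbf a_j^{\mathsf T}\mathbf r>p+2g\}$. An unselected column is selected when its $\hat x_j$ becomes one.
>
> *Output:* the support of $\hat{\mathbf x}$.

Unselected columns enter only through threshold tests, so the algorithm is column-wise. It uses $O(\ln K)$ matrix–vector products.

The quantity $\mathbf a_j^{\mathsf T}\mathbf w-\rho/2$ is a block version of the B-MAP proxy. To obtain it from (4), set the $\lambda$'s to zero, weight the blocks by $1/V_d$, and replace the squared block norms by their means.

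We need a restricted isometry estimate.

**Lemma 2.** There is a constant $C$ such that, w.h.p.,
$$\|\mathbf A_J^{\mathsf T}\mathbf A_J-\mathbf I\|\le C\sqrt{|J|/K}\qquad\text{for all }J\text{ with }1\le|J|\le K. \tag{10}$$

*Proof.* For $s\le m$, the singular values of an $m\times s$ matrix with i.i.d. $\mathcal N(0,1/m)$ entries lie within $(\sqrt s+v)/\sqrt m$ of one, except with probability $2e^{-v^2/2}$ [21]. Condition on the types and take $v=\sqrt{6s\ln N}$. Apply a union bound over the blocks, over $s\le K$, and over the at most $N^s$ sets of $s$ columns occupying a block.

Since $m=\Theta(K\ln N)$, each such submatrix, multiplied by $\sqrt W$, preserves squared norms up to relative error $C\sqrt{s/K}$. Every column occupies exactly $W$ blocks, so summing over the blocks gives (10). ∎

In particular, the ensemble is incoherent and $\|\mathbf A_S\|=O(1)$ w.h.p. From now on, condition on $S$ and the types. We may assume that each type has $(1+o(1))K/L$ true columns.

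**Analysis of Phase 1.** We prove by induction that each stage misses $o_P(K)$ true columns and selects $o_P(b+1)$ false ones.

At stage $\ell$, the residual is $\mathbf r=\mathbf r_0+\mathbf A\mathbf e$. Here $\mathbf r_0$ is $\mathbf z$ plus the true columns of type at least $\ell$, and $\mathbf e\in\{0,\pm1\}^N$ records the errors on earlier types. By induction and $b\le K$, the vector $\mathbf e$ has $o_P(K)$ non-zero entries. Let $\mathbf w_0$ be formed from $\mathbf r_0$ as $\mathbf w$ is formed from $\mathbf r$. By (10),
$$\|\mathbf w-\mathbf w_0\|\le\|\mathbf A\mathbf e\|/\sigma^2=o_P(\sqrt K\,\rho). \tag{11}$$

At most $d$ types contribute to block $\ell+d-1$ of $\mathbf r_0$. The entries of this block are therefore i.i.d. centered Gaussians of variance at most $(1+o(1))V_d$. Hence $\|\mathbf w_0\|^2\le(1+o_P(1))Wm\rho$. Since $Wm\rho=\Theta(K\rho^2)$, (11) gives $\|\mathbf w\|^2\le(1+\eta)Wm\rho$ w.h.p.

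A false column of type $\ell$ is independent of $\mathbf w$. Given a $\mathbf w$ satisfying the last bound, the column is selected with probability at most
$$\exp\Big(-\frac{(1-\eta)^2\rho}{2(1+\eta)}\Big)\le e^{-(1+\eta)\Lambda}=\frac{b+1}N\,e^{-\eta\Lambda},$$
by (9) and the choice of $\eta$. Markov's inequality bounds the number of false selections by $o_P(b+1)$.

For a true column $i$ of type $\ell$, separate $\mathbf a_i$ from the rest of $\mathbf r_0$, which is independent of it. This shows that $\mathbf a_i^{\mathsf T}\mathbf w_0$ has mean $\rho$ and variance $O(\rho^2/m+\rho)=o(\rho^2)$. Thus only $o_P(K)$ such columns have $\mathbf a_i^{\mathsf T}\mathbf w_0\le(1-\eta/2)\rho$. Moreover, by (11),
$$\#\{i\in S:|\mathbf a_i^{\mathsf T}(\mathbf w-\mathbf w_0)|\ge\eta\rho/2\}\le\frac{4\|\mathbf A_S\|^2\|\mathbf w-\mathbf w_0\|^2}{\eta^2\rho^2}=o_P(K).$$
All other true columns of type $\ell$ are selected, which completes the induction.

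Since $L$ is constant, Phase 1 ends with $o_P(K)$ errors. W.h.p. it makes fewer than $b+1$ false selections, and hence at most $b$.

**Phase 2 removes all errors.** All column norms are $1+o(1)$ w.h.p., and $\sigma\to0$. Gaussian tail bounds and a union bound give, w.h.p.,
$$\max_{j\notin S}\mathbf a_j^{\mathsf T}\mathbf z\le p+g,\qquad\min_{i\in S}\mathbf a_i^{\mathsf T}\mathbf z\ge-q-g. \tag{12}$$

At the start of a round, let $\mathbf e=\mathbf x-\hat{\mathbf x}$ have $s$ non-zero entries. The statistic for index $j$ equals
$$x_j+\mathbf a_j^{\mathsf T}\mathbf z+\big((\mathbf A^{\mathsf T}\mathbf A-\mathbf I)\mathbf e\big)_j .$$
By (12) and $p+q\le1-4g$, the new $\hat x_j$ can be wrong only if the last term has magnitude at least $g$. In particular, if $s=0$, no error arises.

Suppose that $1\le s\le K/2$ and that at least $s/2$ of the new entries are wrong. Apply (10) to the union of $\lceil s/2\rceil$ wrong indices and the support of $\mathbf e$. This gives
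$$g\sqrt{s/2}\le C\sqrt{2s/K}\,\sqrt s,$$
which is impossible when $s/K<g^2/(4C^2)$. Starting from $o_P(K)$, the number of errors is therefore more than halved in each round until it is zero. W.h.p. the output is $S$.

**Phase 2 selects no new false column.** Each noise block has squared norm $(1+o_P(1))m\sigma^2$, and $m\sigma^2=\Theta(K)$. Also, $\|\mathbf A\mathbf e\|^2=o_P(K)$ uniformly over the rounds. Hence, w.h.p., every residual of Phase 2 satisfies
$$\max_c\|\mathbf r^{[c]}\|^2\le(1+g^2)m\sigma^2. \tag{13}$$

Fix $j\notin S$ and run the algorithm with column $j$ deleted. This run is independent of $\mathbf a_j$, and it agrees with the actual run until $j$ is first selected. In a given round, the probability that its residual satisfies both (13) and $\mathbf a_j^{\mathsf T}\mathbf r>p+2g$ is at most
$$\exp\Big(-\frac{(p+2g)^2}{2(1+g^2)\sigma^2}\Big)\le\exp\Big(-\frac{p^2+g^2}{2\sigma^2}\Big)\le N^{-1-g^2}.$$
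Here we used $p,g\le1$ and $\sigma^{-2}\ge2\ln N$. A union bound over $j$ and the $O(\ln N)$ rounds shows that w.h.p. no false column is first selected in Phase 2. Therefore $P_b\to1$. ∎

## V. Extensions of the Lower Bound

### A. Proxies That Use the Sum of the Columns

We now allow the proxy to depend on $\mathbf A\mathbf 1$ as well. This class contains Algorithms 1 and 2 of [1] with uniform priors.

**Theorem 3.** Let $\mathbf A$ have i.i.d. $\mathcal N(0,1/M)$ entries, let $\mathbf x$ be binary, and let $\sigma\ge0$ be arbitrary. Suppose that $K\to\infty$ and $K/N\to\delta\in[0,1)$, and put $\kappa=\delta/(1-\delta)$. If
$$M\le2\alpha K\ln N\qquad\text{for a constant }\alpha<(1+\sqrt\kappa)^{-2},$$
then $P_0\to0$ for every column-wise algorithm that is also given $\mathbf A\mathbf 1$.

Since $(1+\sqrt\kappa)^2\le2/(1-\delta)$, reliable recovery needs $M\ge(1-\delta-o(1))K\ln N$. At this size the ensemble is incoherent. For $\delta>0$ and fixed SNR, Theorem 2(b) then also requires $M\ge(8-o(1))K\ln N/\mathsf{SNR}$. Thus, for the matrices of [1], the order $(1+1/\mathsf{SNR})K\ln N$ is optimal within this class, up to a constant depending only on $\delta$.

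*Proof.* Condition on $S$ and put $n=N-K$. Give the algorithm $\mathbf v=\sum_{i\in S}\mathbf a_i$ and $\mathbf v'=\sum_{j\notin S}\mathbf a_j$. From these it can form $\mathbf A\mathbf 1$ and simulate $\mathbf y$.

The infimum of $(1+1/h)+(1+h)\kappa$ over $h>0$ is $(1+\sqrt\kappa)^2$. We can therefore choose $h>0$, $\alpha'>\alpha$ and $\eta\in(0,1)$ with
$$\zeta:=(1+1/h)\alpha'+(1+h)\kappa\alpha<1,\qquad \alpha\,\frac{1+\eta}{1-\eta}<\alpha'.$$
We will use Hölder's inequality in the form
$$P(B)^{1+r}\le\mathbb E_P\big[(dP/dQ)^r\big]\,Q(B)^r,\qquad r>0. \tag{14}$$

Run the algorithm on the true columns alone, with the same $\mathbf v$ and $\mathbf v'$, and stop it after $k=\lfloor\eta K\rfloor$ selections. Let $E$ be its searched region. If the actual run succeeds with no false selection, then this auxiliary run makes $k$ selections and $E$ contains no false point.

*Step 1: the region is not too small.* For a $k$-subset $J\subseteq S$, run the stopped algorithm on the columns of $J$ alone, again with the same $\mathbf v$ and $\mathbf v'$. Let $B_J$ be the event that it selects all of $J$ with searched mass at most $N^{-\alpha'}$. If the auxiliary run makes $k$ selections and $\nu(E)\le N^{-\alpha'}$, then $B_J$ occurs for the set $J$ that it selected.

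Let $P$ be the joint law of the inputs of the run on $J$. Let $Q$ be the law in which $\mathbf v$ is replaced by an independent copy. By (6), $Q(B_J)\le N^{-\alpha'k}$.

In each row, $\sum_{i\in J}\mathbf a_i$ and $\mathbf v$ have correlation $\varrho=\sqrt{k/K}$. Under $P$, the log-likelihood ratio of one row is distributed as $-\frac12\ln(1-\varrho^2)+\frac\varrho2(G^2-G'^2)$, where $G,G'$ are independent standard Gaussians. Hence
$$\ln\mathbb E_P[(dP/dQ)^\eta]=-\frac{\eta M}2\ln(1-\varrho^2)-\frac M2\ln(1-\eta^2\varrho^2)\le\frac{\eta(1+\eta)Mk}{2(K-k)}.$$
By (14) and the choice of $\eta$, we have $P(B_J)\le e^{-cK\ln N}$ for some $c>0$. There are at most $2^K$ sets $J$. Thus, except with probability $o(1)$, success implies $\nu(E)>N^{-\alpha'}$.

*Step 2: such a region contains a false point.* Condition on $\mathbf v'$, the true points and the private randomness. This fixes $E$. Each false point now has law
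$$\nu'=\mathcal N\big(\mathbf v'/n,\ (1-1/n)\mathbf I/M\big)\times\mathrm{Unif}[0,1].$$
A Gaussian integral gives
$$\ln\mathbb E_\nu[(d\nu/d\nu')^h]=\frac{h(1+h)M\|\mathbf v'\|^2}{2n^2\,(1-(1+h)/n)}+O(M/n^2).$$
Since $M\|\mathbf v'\|^2/n$ is chi-squared with $M$ degrees of freedom, the right side is at most $h(1+h)(\kappa\alpha+o_P(1))\ln N$. By (14), $\nu(E)>N^{-\alpha'}$ then implies $\nu'(E)\ge N^{-\zeta-o_P(1)}$.

Gebelein's inequality [22, Ch. 10] states that jointly Gaussian standard vectors $\mathbf g,\mathbf g'$ with cross-covariance $r\mathbf I$ satisfy $|\operatorname{Cov}(f(\mathbf g),f(\mathbf g'))|\le|r|\operatorname{Var}f(\mathbf g)$. After standardization, two false columns have $r=-1/(n-1)$. Apply the inequality to the indicator of $E$, averaged over the independent priorities.

The number of false points in $E$ thus has mean $n\nu'(E)$ and variance at most $2n\nu'(E)$. It is zero with probability at most $2/(n\nu'(E))$, which tends to zero because $\zeta<1$. ∎

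### B. Random Non-zero Values and Binary Matrices

Theorem 1 also applies to the random amplitudes and the $0/1$ matrices considered in [1].

**Corollary 1.** Assume (3) and i.i.d. columns, and suppose that a column-wise algorithm has $P_b\to1$.

(a) In the Gaussian noise model, replace the non-zero entries of $\mathbf x$ by i.i.d. values, independent of everything else, with second moment at most one. Then $M\ge(2-o(1))K\Lambda/\ln(1+\mathsf{SNR})$, even if the SNR varies with $N$.

(b) If $\mathbf x$ and $\mathbf A$ have entries in $\{0,1\}$ and $\mathbf z=0$, then $M\ge(2-o(1))K\Lambda/\ln K$.

*Proof.* In (a), the covariance of $\mathbf A\mathbf x$ has trace at most $K$, so $I\le\frac M2\ln(1+\mathsf{SNR})$. In (b), each measurement is an integer with variance at most $K/4$, so its entropy is at most $\frac12\ln(2\pi e(K/4+1/12))$. Apply Theorem 1 in both cases. ∎

For $K=N^\theta$ with $0<\theta<1$ and $b=0$, part (b) requires about $2K/\theta$ measurements. Unrestricted decoding needs only about $2(1-\theta)K/\theta$ (see [23] and the account in [17]).

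## VI. Numerical Comparison

We evaluate the constants in the regime of [1], where $K/N\to\delta\in(0,1)$, $b=0$ and the SNR is fixed.

As a benchmark, exact B-MAP detection succeeds with an i.i.d. Gaussian matrix and $M=\lceil(8+\varepsilon)K\ln N/\mathsf{SNR}\rceil$. Indeed, $M/N\to\infty$, so each least-squares coordinate has Gaussian error of variance $(1+o(1))\sigma^2$. By a union bound, rounding recovers $\mathbf x$ w.h.p. The posterior mass of $S$ therefore tends to one in probability. Whenever this mass exceeds $1/2$, it remains above $1/2$ after conditioning on correct selections, so every B-MAP step selects a true index.

The table lists the leading coefficients of $K\ln N$. They are computed from the formulas, not from simulations.

| SNR | Stated in [1] | Power shaping (2) | Column-wise optimum $M^\star$ | Exact B-MAP |
|---|---|---|---|---|
| 10 dB | 8.80 | 3.34 | 0.834 | 0.800 |
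| 20 dB | 8.08 | 1.73 | 0.433 | 0.080 |
| 30 dB | 8.01 | 1.16 | 0.289 | 0.008 |

At 30 dB, the SNR of the noisy experiments in [1], redesigning the proxy and the matrix lowers the asymptotic guarantee by a factor of about 28. A further factor of about 36 separates every column-wise algorithm, on every ensemble, from exact B-MAP detection.

## VII. Conclusion

For matrices with i.i.d. columns, a column-wise algorithm with at most $b$ wrong selections needs $(1-o(1))K\ln(N/(b+1))$ nats of information. In Gaussian noise at fixed SNR, a coupled B-MAP algorithm attains this bound whenever $M_1\ge M_2$.

Two questions remain open. When $M_2>M_1$, we proved optimality only among incoherent ensembles, and we do not know whether correlated columns can lower the threshold. It would also be of interest to decide whether the specific proxy (4) obeys the same bound on every deterministic matrix.
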